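# A Short Proof of the MSE Bound for Estimation of Skill Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Jadbabaie, Makur, and Shah proposed learning the skill density of a population from a Bradley-Terry-Luce tournament by running rank centrality and smoothing its output with a kernel. Their main theorem bounds the mean squared error by $\tilde O(n^{-\eta/(\eta+1)})$ over $\eta$-Hölder densities. Its proof imports a substantial entrywise error bound for rank centrality. We give a short proof of the whole result, including the entrywise bound, with the same dependence on every parameter and under weaker hypotheses. It combines a quadratic identity with a leave-one-out vector that is exact at the omitted coordinate, and it quotes only Hoeffding's inequality and the matrix Chernoff bound. We also repair the original statement: for $\eta>1/2$, the kernel estimator provably misses the claimed rate at the endpoints of the support, and a standard endpoint correction restores it.

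## 1 Introduction

A league table tells us who finished first, but supporters also argue about whether a league as a whole is evenly matched. Can wins and losses reveal how skill is spread across a population? Jadbabaie, Makur, and Shah [1] formulated this as a density estimation problem. This paper gives a simpler proof of their main guarantee, [1, Theorem 3].

In their model, players $i\in[n]=\{1,\dots,n\}$ have skills $\alpha_i$ drawn independently from an unknown probability density function (PDF) $f$. Independently of the skills and of other pairs, each pair meets with probability $p$. A pair that meets plays $k$ games. Given the skills and the schedule, all games are independent and follow the *Bradley-Terry-Luce (BTL)* model [2]:
$$\mathbb P(j\text{ beats }i\mid\alpha_1,\dots,\alpha_n)=\frac{\alpha_j}{\alpha_i+\alpha_j}.$$
The task is to estimate $f$ with small mean squared error (MSE).

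**Table 1.** The existing proof and the present one.

| Step | [1], together with [3] | This paper |
|---|---|---|
| Stability of the invariant distribution | Eigenvector perturbation theorem, spectral gap, and operator norm of the noise | One identity and a Laplacian gap |
| Passage from $\ell^2$ to $\ell^\infty$ | Leave-one-out analysis inside a coordinatewise error decomposition | One self-bounding leave-one-out inequality |
| Kernel smoothing | Tail bound for a data-dependent set of players, then an $\ell^\infty$-risk bound | Second moment of a binomial variable |

**Contributions.** The hard part of [1, Theorem 3] is to estimate all the skills accurately at once, and [1] quotes this from Chen, Fan, Ma, and Wang [3]. Two observations let us prove it directly.

Firstly, every game has a winner. Hence the Dirichlet form of the empirical Markov chain dominates a weighted Laplacian of the schedule, *whatever the outcomes*. We never need to compare the empirical transition matrix with its mean.

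Secondly, when player $i$ is deleted, state $i$ becomes isolated, so an invariant vector can be given any value there. We give it the true value $\alpha_i$. The error at $i$ is then at most the distance between two invariant vectors, and no separate analysis of coordinate $i$ is needed.

The rest of the proof is a few lines of kernel calculations. These also reveal a boundary term omitted in [1], which we discuss in Section 3.

**Related work.** Rank centrality is due to Negahban, Oh, and Shah [4]. Its leave-one-out analysis in [3] is the closest predecessor of ours, and we take from it the idea of comparing with a chain that is independent of one player's games. In [3], that player's transition probabilities are replaced by their means. Outright deletion of a player appears in the analysis of maximum likelihood by Chen, Gao, and Zhang [5].

Among recent works, Lee, Makur, and Singh [6] extend the entrywise bound to semi-random schedules with bounded skill ratios. Yang and Ma [7] treat arbitrary graphs by a level-set argument. Their bound has an extra factor of $\log n$, so it does not give the rate in [1]. For example, it does not tend to zero when $k=1$ and $np=\log^2 n$, a regime covered here. Han, Luo, and Xu [8] study maximum likelihood on general graphs, and Diel, Le Corff, and Lerasle [9] learn skill distributions under round-robin scheduling.

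Several of our ingredients are standard. Identity (8) is the usual Dirichlet form calculation (cf. [10]), performed for a measure that is not invariant. Bounding a random Laplacian by the matrix Chernoff inequality follows Tropp [11, 12]. The idea of using the Lipschitz property of the kernel only for nearby players comes from [1]. The Taylor bound on the bias and the use of boundary kernels are classical [13, 14].

**Notation.** Vectors are rows, $\alpha=(\alpha_1,\dots,\alpha_n)$, and $\|u\|_\alpha^2=\sum_i\alpha_iu_i^2$. We write $d=np$, and logarithms are natural. The symbol $C$ denotes a constant that depends only on the fixed parameters listed below and may change between occurrences. The threshold implicit in "for large $n$" never depends on $f$.

## 2 Estimation algorithm

**Setup.** Let $s=\lceil\eta\rceil-1$ and $\delta,\epsilon,b\in(0,1)$. As in [1], the class $\mathcal P$ consists of the PDFs $f$ supported in $[\delta,1]$ such that $f\le B$, $f\ge b$ on $[1-\epsilon,1]$, and $f$ is $s$ times differentiable on $[\delta,1]$ with
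$$|f^{(s)}(t)-f^{(s)}(t')|\le L_1|t-t'|^{\eta-s}\qquad\text{for }t,t'\in[\delta,1].$$
We assume that $\mathcal P$ is nonempty, so $1-\delta\ge1/B$.

A *kernel of order $s$* is a function $K$ that vanishes outside $[-1,1]$ and satisfies $\int Kg=g(0)$ for every polynomial $g$ of degree at most $s$. Fix such a kernel $K$ that is $L_2$-Lipschitz on $\mathbb R$, and fix $\gamma>0$. The quantities $\gamma,\eta,B,L_1,L_2,K$ are constant, whereas $p,k,\delta,\epsilon,b$ may vary with $n$.

Let $A_{ij}$ indicate that $i$ and $j$ meet, with $A_{ii}=0$. Let $Z_{ij}$ be the fraction of their games won by $j$, or $0$ if $A_{ij}=0$. Thus $Z_{ij}+Z_{ji}=A_{ij}$.

**Estimation error.** With the infimum ranging over estimators based on $Z$, the minimax risk is
$$R_{\mathsf{MSE}}(n)=\inf_{\hat f}\sup_{f\in\mathcal P}\mathbb E\int_{\mathbb R}(\hat f-f)^2 .$$

**Step 1: Estimate the skills.** Let $Q$ be the matrix with off-diagonal entries $Z_{ij}$ and zero row sums, so that
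$$(yQ)_i=\sum_j(y_jZ_{ji}-y_iZ_{ij}).\tag{1}$$
If $S=I+Q/(2d)$ is stochastic, let $\hat\pi$ be any invariant distribution of $S$. Otherwise, let $\hat\pi$ be any probability vector. Put $\hat\alpha=\hat\pi/\|\hat\pi\|_\infty$.

**Step 2: Estimate the density.** Set
$$r=\max\Big\{\frac1{\delta\sqrt{pk}},1\Big\}\sqrt{\frac{\log n}{n}},\qquad h=\gamma\, r^{1/(\eta+1)}.$$
For a kernel $H$, define the estimate and its deterministic counterpart by
$$\hat f_H(t)=\frac1{nh}\sum_{i=1}^nH\Big(\frac{\hat\alpha_i-t}{h}\Big),\qquad f_H(t)=\int H(z)f(t+hz)\,dz .$$
The estimator of [1], including its bandwidth, is exactly $\hat f_K$.

**Endpoint correction.** On polynomials of degree at most $s$, let $q$ represent evaluation at $0$ in the inner product $\int_0^1z(1-z)g_1(z)g_2(z)\,dz$. Then
$$K_+(z)=z(1-z)q(z)\mathbf 1\{0\le z\le1\},\qquad K_-(z)=K_+(-z)$$
are Lipschitz kernels of order $s$ that depend only on $\eta$. Let $J=[\delta-h,\delta+h]\cup[1-h,1+h]$. When $2h<1-\delta$, define
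$$\hat f^\circ=\begin{cases}\hat f_K&\text{outside }J,\\ \hat f_{K_+}&\text{on }[\delta,\delta+h],\\ \hat f_{K_-}&\text{on }[1-h,1],\\ 0&\text{on }J\setminus[\delta,1].\end{cases}$$

## 3 Main results

We assume throughout that
$$p\ge\frac{256\log n}{\delta^{3/2}n},\qquad b\ge\sqrt{\frac{\log n}n},\qquad \epsilon\ge\frac{\log n}{bn},\qquad \frac{\log n}{\delta^2npk}\to0 .\tag{2}$$
In particular, $r\to0$, $h\to0$, and $h/r\to\infty$. The rate asserted in [1, Theorem 3] is
$$\rho=r^{2\eta/(\eta+1)}=\max\Big\{\Big(\frac1{\delta^2pk}\Big)^{\frac\eta{\eta+1}},1\Big\}\Big(\frac{\log n}n\Big)^{\frac\eta{\eta+1}}.$$
Both $h^{2\eta}$ and $r^2/h^2$ are constant multiples of $\rho$.

**Theorem 1 (MSE Upper Bound).** *Under (2), for every $\eta>0$ and all large $n$,*
$$R_{\mathsf{MSE}}(n)\le\sup_{f\in\mathcal P}\mathbb E\int_{\mathbb R}(\hat f^\circ-f)^2\le C\rho .\tag{3}$$
*For every $f\in\mathcal P$, the uncorrected estimator satisfies*
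$$\mathbb E\int_{\mathbb R}(\hat f_K-f)^2\le C\rho+2\int_J(f_K-f)^2 .\tag{4}$$
*The last integral is at most $Ch$. In particular, (3) also holds with $\hat f_K$ in place of $\hat f^\circ$ when $\eta\le1/2$.*

Appendix B contains the proof. Three remarks relate the statement to [1, Theorem 3].

Firstly, the hypotheses there imply (2). They have $\delta^5$ in place of $\delta^{3/2}$, and larger constants.

Secondly, [1] states (3) with $\hat f_K$ for every $\eta$, by bounding the integrated squared bias by $Ch^{2\eta}$ [1, Lemma 4]. Whenever that bias bound is valid, (4) gives the same conclusion for the same estimator. However, every $f\in\mathcal P$ jumps from at least $b$ to $0$ at the point $1$, and Taylor's theorem does not apply across the jump. Imposing the Hölder condition on all of $\mathbb R$ would make $\mathcal P$ empty.

Thirdly, Proposition 3 below shows that the assertion about $\hat f_K$ is false for every $\eta>1/2$. Theorem 1 therefore proves the minimax bound of [1] in full, and proves the bound for the uncorrected estimator for exactly those $\eta$ for which it is true.

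The theorem rests on two propositions, one for each step of the algorithm.

**Proposition 1 (Entrywise Error).** *There is a constant $C_0$, depending only on $B$, such that for all large $n$ and all $f\in\mathcal P$,*
$$\mathbb P\big(\|\hat\alpha-\alpha\|_\infty>C_0r\big)\le C/n .$$

**Proposition 2 (Pointwise Kernel Error).** *Let $H$ be $L$-Lipschitz on $\mathbb R$ and vanish outside $[-1,1]$. For all large $n$, all $f\in\mathcal P$, and all $t\in\mathbb R$,*
$$\mathbb E\big(\hat f_H(t)-f_H(t)\big)^2\le CL^2\rho .$$

The last proposition is not used in proving the theorem. It shows that the endpoint correction is needed.

**Proposition 3 (Endpoint Obstruction).** *Let $\eta>1/2$, $\delta=\epsilon=b=1/2$, $B=2$, and $p=k=1$. Let $f\in\mathcal P$ be uniform on $[1/2,1]$. For every admissible $K$ and $\gamma$,*
$$\rho^{-1}\,\mathbb E\int_{\mathbb R}(\hat f_K-f)^2\to\infty .$$

These parameters satisfy the hypotheses of [1, Theorem 3] for large $n$. All three propositions are proved in Appendix A.

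## 4 Conclusion

The MSE bound for skill densities follows from one stability estimate for the empirical chain, applied to the true skill vector and to its leave-one-out approximations. For finite $\eta$, the exponent $\eta/(\eta+1)$ is smaller than the exponent $2\eta/(2\eta+1)$ available when skills are observed directly [13]. We have not addressed that gap, nor the separate lower bounds on skill parameter estimation in [1].

## A Proofs of propositions

### A.1 Leave-one-out vectors and auxiliary lemmata

Let $W^{(i)}$ be the matrix constructed like $Q$ from only the games of player $i$. Explicitly,
$$(yW^{(i)})_j=y_iZ_{ij}-y_jZ_{ji}\quad(j\ne i),\qquad (yW^{(i)})_i=(yQ)_i=-\sum_{j\ne i}(yW^{(i)})_j .\tag{5}$$
The matrix $Q-W^{(i)}$ is the generator of a Markov chain on $[n]\setminus\{i\}$, padded with a zero row and column. Choose an invariant distribution of this finite chain by any fixed rule. Scale it to have total mass $\sum_{j\ne i}\alpha_j$, and insert $\alpha_i$ in coordinate $i$. The resulting vector $x^{(i)}$ satisfies
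$$x^{(i)}Q=x^{(i)}W^{(i)},\qquad x^{(i)}_i=\alpha_i,\qquad \sum_jx^{(i)}_j=\sum_j\alpha_j .\tag{6}$$
Its error $v^{(i)}=x^{(i)}-\alpha$ is independent of the row $(A_{ij})_{j\in[n]}$. Finally, put
$$\mu=p\sum_i\alpha_i,\qquad \lambda=\frac{\sqrt\delta\,\mu}8,\qquad T=5\sqrt{\frac{d\log n}k}.$$
Note that $\delta d\le\mu\le d$ and $T\le5\delta dr$. The first lemma collects all the concentration we need.

**Lemma 1 (Typical Tournaments).** *With probability at least $1-C/n$, the following hold.*

- *(a) $\mu\ge d/(4B)$ and $\max_i\alpha_i\ge1-r$.*
- *(b) $\sum_{i<j}A_{ij}\alpha_i\alpha_j(u_i-u_j)^2\ge\frac\mu2\|u\|_\alpha^2$ whenever $\sum_i\alpha_iu_i=0$.*
- *(c) For all $i$, $\sum_jA_{ij}\le2d$ and $\sum_jA_{ij}|v^{(i)}_j|\le2p\|v^{(i)}\|_1+2\|v^{(i)}\|_\infty\log n$.*
- *(d) For all $i$, $\|\alpha W^{(i)}\|_2\le T$. In particular, $\|\alpha Q\|_\infty\le T$ by (5).*

*Proof.* (a) Since $\mathbb P(\alpha_1>t)\ge1-Bt$, we have $\mathbb E\alpha_1\ge1/(2B)$. By Hoeffding's inequality (Lemma 3), the first bound fails with probability at most $2e^{-n/(8B^2)}$. Next, $\log n/(bn)\le\min\{\epsilon,r\}$ by (2), so $\mathbb P(\alpha_1\ge1-r)\ge\log n/n$. The second bound thus fails with probability at most $(1-\log n/n)^n\le1/n$.

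(b) Condition on $\alpha$, and equip the subspace $\sum_i\alpha_iu_i=0$ with the norm $\|\cdot\|_\alpha$. The summands are independent nonnegative quadratic forms, each at most $2\|u\|_\alpha^2$. Their sum has mean
$$p\Big(\sum_i\alpha_i\Big)\|u\|_\alpha^2-p\Big(\sum_i\alpha_iu_i\Big)^2=\mu\|u\|_\alpha^2 .$$
By the matrix Chernoff bound (Lemma 4), (b) fails with probability at most $ne^{-\mu/16}\le1/n$.

(c) For $a\in[0,1]^n$, we have $\mathbb E\exp(\sum_jA_{ij}a_j)\le\exp((e-1)p\|a\|_1)$. By Markov's inequality,
$$\sum_jA_{ij}a_j\le(e-1)p\|a\|_1+2\log n$$
except with probability at most $n^{-2}$. Apply this with all $a_j=1$, using $d\ge256\log n$. Apply it again, conditionally on $v^{(i)}$, with $a_j=|v_j^{(i)}|/\|v^{(i)}\|_\infty$; the case $v^{(i)}=0$ is trivial. Then take a union bound over $i$.

(d) Condition on $\alpha$ and $A$, and let $F_{ij}=\alpha_iZ_{ij}-\alpha_jZ_{ji}$. This vanishes unless $i$ and $j$ meet. If they do, $F_{ij}=(\alpha_i+\alpha_j)Z_{ij}-\alpha_j$ is an average of $k$ independent centered variables, each in an interval of length at most $2$. By Hoeffding's inequality, a sum of the $F_{ij}$ over $m$ distinct edges has square at most $6m\log n/k$, except with probability at most $2n^{-3}$. Apply this to each single edge and to the set of edges at each vertex, at most $n^2$ sums in all. With (5) and the degree bound in (c), we obtain
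$$\|\alpha W^{(i)}\|_2^2=\sum_jF_{ij}^2+\Big(\sum_jF_{ij}\Big)^2\le\frac{24\,d\log n}k\le T^2.\qquad\blacksquare$$

**Lemma 2 (Stability).** *For large $n$, on the event of Lemma 1,*
$$\|yQ\|_2\ge\lambda\|y\|_2\qquad\text{whenever }\sum_iy_i=0.\tag{7}$$

*Proof.* Put $u_i=y_i/\alpha_i$. From (1) and $2u_i(u_i-u_j)=(u_i-u_j)^2+u_i^2-u_j^2$, we get
$$-2\langle yQ,u\rangle=\sum_{i<j}(\alpha_iZ_{ij}+\alpha_jZ_{ji})(u_i-u_j)^2-\sum_i(\alpha Q)_i\,u_i^2 .\tag{8}$$
Skills are at most $1$ and $Z_{ij}+Z_{ji}=A_{ij}$, so $\alpha_iZ_{ij}+\alpha_jZ_{ji}\ge\alpha_i\alpha_jA_{ij}$. By (b), the first sum is at least $\frac\mu2\|u\|_\alpha^2$. By (a) and (d), $|(\alpha Q)_i|\le5\delta dr\le\alpha_i\mu/4$ once $r\le1/(80B)$. Therefore
$$2\|yQ\|_2\|u\|_2\ge\frac\mu4\|u\|_\alpha^2\ge\frac{\mu\sqrt\delta}4\|u\|_2\|y\|_2,$$
where the last step multiplies $\|u\|_\alpha\ge\sqrt\delta\|u\|_2$ by $\|u\|_\alpha\ge\|y\|_2$. $\blacksquare$

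### A.2 Proof of Proposition 1

Work on the event of Lemma 1. The degree bound makes $S$ stochastic, so $x=(\sum_i\alpha_i)\hat\pi$ satisfies $xQ=0$. Define
$$D=\max_i\|x^{(i)}-x\|_2 .$$
Since $x^{(i)}_i=\alpha_i$, we have $\|x-\alpha\|_\infty\le D$. Moreover, (7) and (d) give $\|x-\alpha\|_2\le\sqrt n\,T/\lambda$. By the triangle and Cauchy-Schwarz inequalities,
$$\|v^{(i)}\|_\infty\le2D,\qquad\|v^{(i)}\|_1\le\frac{nT}\lambda+\sqrt n\,D .\tag{9}$$

By (6), the vector $x^{(i)}-x$ has zero sum and
$$(x^{(i)}-x)Q=\alpha W^{(i)}+v^{(i)}W^{(i)}.$$
Since $v^{(i)}_i=0$, formula (5) gives $\|v^{(i)}W^{(i)}\|_2\le2\sum_jA_{ij}|v^{(i)}_j|$. Applying (7), then (d), (c), and (9), yields
$$\lambda D\le T+\frac{4dT}\lambda+\big(4p\sqrt n+8\log n\big)D .\tag{10}$$

The last term is at most $\lambda D/2$ for large $n$. Indeed, (2) implies $\delta n\ge n^{1/3}$, and by (2) and (a),
$$\lambda\ge\frac{\delta^{3/2}d}8\ge32\log n,\qquad \lambda\ge\frac{\sqrt\delta\,d}{32B}=\frac{\sqrt{\delta n}}{32B}\,p\sqrt n\ge16p\sqrt n .$$
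As $\lambda\le d$, it follows that
$$D\le\frac{10\,dT}{\lambda^2}\le50\,(32B)^2\,r .$$

Finally, $\hat\alpha=x/\|x\|_\infty$, so $\|\hat\alpha-x\|_\infty=\big|1-\|x\|_\infty\big|\le r+D$ by (a). Hence $\|\hat\alpha-\alpha\|_\infty\le r+2D\le C_0r$. $\blacksquare$

### A.3 Proof of Proposition 2

Let $\tilde f_H$ be $\hat f_H$ with the true skills in place of their estimates. It has mean $f_H(t)$ at $t$, and variance at most $L^2/(nh^2)$ because $|H|\le L$.

Take $n$ large enough that $C_0r\le h$ and $nh\ge1$. If $\|\hat\alpha-\alpha\|_\infty\le C_0r$, only players with $|\alpha_i-t|\le2h$ contribute to either estimate at $t$. Writing $N$ for the number of such players, we always have
$$|\hat f_H(t)-\tilde f_H(t)|\le\frac{LC_0r}{nh^2}\,N+\frac{2L}h\,\mathbf 1\{\|\hat\alpha-\alpha\|_\infty>C_0r\}.$$
The variable $N$ is binomial with mean at most $4Bnh$, so $\mathbb EN^2\le(4Bnh)^2+4Bnh\le C(nh)^2$. By Proposition 1 and $1/n\le r^2$,
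$$\mathbb E\big(\hat f_H(t)-f_H(t)\big)^2\le CL^2\Big(\frac{r^2}{h^2}+\frac1{nh^2}\Big)\le CL^2\rho.\qquad\blacksquare$$

### A.4 Proof of Proposition 3

For $h\le1/4$ and $|z|\le1$, we have $f_K(1+hz)=2\int_{-1}^{-z}K$ and $f(1+hz)=2\cdot\mathbf 1\{z\le0\}$. Thus
$$\int_{\mathbb R}(f_K-f)^2\ge4h\int_{-1}^1\Big(\int_{-1}^{-z}K-\mathbf 1\{z\le0\}\Big)^2dz=c_Kh .$$
Here $c_K>0$, since a continuous function cannot equal this step function almost everywhere. Both $\hat f_K$ and $f_K$ vanish outside $[-1,2]$, so Proposition 2 gives
$$\mathbb E\int(\hat f_K-f)^2\ge\frac12\int(f_K-f)^2-\mathbb E\int(\hat f_K-f_K)^2\ge\frac{c_K}2h-C\rho .$$
For $\eta>1/2$, the ratio $h/\rho=\gamma^{2\eta}h^{1-2\eta}$ tends to infinity. $\blacksquare$

## B MSE upper bound for skill density estimation

*Proof of Theorem 1.* Take $n$ large enough that $2h<1/B\le1-\delta$. For $t\in[\delta,1]$, let $H\in\{K,K_+,K_-\}$ be the kernel that $\hat f^\circ$ uses at $t$. By construction, $t+hz\in[\delta,1]$ whenever $H(z)\ne0$. For these $z$, the value $f(t+hz)$ differs from its degree-$s$ Taylor polynomial about $t$ by at most $L_1h^\eta$. Since $H$ has order $s$,
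$$|f_H(t)-f(t)|\le L_1h^\eta\int|H| .$$
Together with Proposition 2, this gives
$$\mathbb E\big(\hat f^\circ(t)-f(t)\big)^2\le C\rho .\tag{11}$$

Now let $t\notin[\delta,1]$. If $t\in J$, then $\hat f^\circ(t)=f(t)=0$. Otherwise $f_K(t)=f(t)=0$, and Proposition 2 again gives (11). Both $\hat f^\circ$ and $f$ vanish outside $[-1,2]$, so integrating (11) proves (3).

For (4), use (11) outside $J$, where $\hat f_K=\hat f^\circ$. On $J$, use $(\hat f_K-f)^2\le2(\hat f_K-f_K)^2+2(f_K-f)^2$ and Proposition 2. Lastly, $J$ has length $4h$ and $|f_K-f|\le B(1+\int|K|)$, so $\int_J(f_K-f)^2\le Ch$. When $\eta\le1/2$, we have $h\le h^{2\eta}\le C\rho$. $\blacksquare$

## C Concentration of measure inequalities

The proofs above use the following two published inequalities.

**Lemma 3 (Hoeffding's Inequality [15, Theorem 2]).** *If $X_1,\dots,X_m$ are independent and each takes values in an interval of length at most $\ell$, then for $t>0$,*
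$$\mathbb P\Big(\Big|\sum_j(X_j-\mathbb EX_j)\Big|\ge t\Big)\le2\exp\Big(-\frac{2t^2}{m\ell^2}\Big).$$

**Lemma 4 (Matrix Chernoff Bound [11, Theorem 1.1 and Remark 5.3]).** *Let $X_j$ be finitely many independent positive semidefinite operators on an $m$-dimensional Euclidean space, with $\lambda_{\max}(X_j)\le M$ almost surely. If $\nu=\lambda_{\min}(\sum_j\mathbb EX_j)$, then*
$$\mathbb P\Big(\lambda_{\min}\Big(\sum_jX_j\Big)\le\frac\nu2\Big)\le m\exp\Big(-\frac{\nu}{8M}\Big).$$
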